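# ON THE HARDNESS OF TOLERANCES FOR ε-OPTIMAL SOLUTIONS TO EASY MIN-MAX SCHEDULING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Sierksma proved that the tolerances of an ε-optimal solution to a min-max combinatorial optimization problem are easy to compute whenever the problem is easy to solve. We determine how far this extends when the objective, like a makespan, is the largest of several sums of non-negative costs. Suppose that there are $n$ costs and that each sum has at most $k$ terms. For fixed $k\ge2$ and $\varepsilon>0$, the tolerances of one cost take $\Theta(n^{k-1})$ calls to an exact solver, whereas $O(\log n)$ calls suffice for $\varepsilon=0$. Without a bound on $k$ the extension is false unless P = NP. Our example is the scheduling of precedence-constrained jobs, in a prescribed starting order, on $m$ identical machines. List scheduling solves this problem, yet it is NP-hard to decide whether one processing time has a finite upper tolerance. This holds for every fixed $m\ge4$ and rational $0<\varepsilon<m-1$, and for $m=3$ and a dense set of $\varepsilon\in(0,2)$. For $\varepsilon<1$ the given schedule may even be optimal. The tolerances are easy to compute if $\varepsilon=0$, if $\varepsilon\ge m-1$, or if $m=2$.

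**1. Introduction and motivation.** The tolerances of a solution say how far one item of data can move before the solution has to be replaced. For combinatorial optimization problems (COPs), computing them has repeatedly turned out to be as difficult as optimizing, and no more so. Under mild assumptions this was shown for min-sum objectives by van Hoesel and Wagelmans [6] (see also Schulz [12]), and for optimal solutions to min-max problems by Ramaswamy *et al.* [11]. Chakravarti and Wagelmans [1] compute stability radii of optimal and approximate solutions in polynomial time when the underlying min-sum or min-max problem is polynomially solvable. Recent work on min-max tolerances includes Turkensteen and Jäger [14] and Jäger and Turkensteen [7].

Ghosh and Sierksma [3] treat ε-optimal solutions to min-max problems. Their Theorem 2 obtains the tolerances of an element from a constant number of optimizations, and they name scheduling among the applications. In their model the objective value is the cost of a single element. A makespan, however, is a largest *sum* of processing times, and one processing time enters many sums. We ask whether the theorem survives this change.

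Sensitivity analysis of schedules is studied by Hall and Posner [5], and stability radii of approximate schedules by Sotskov *et al.* [13]. The work closest to our example is that of Kolen *et al.* [10]. They vary one processing time and show that a list scheduling rule can pass through exponentially many assignments. This alone does not make tolerances hard, as the polynomial cases below illustrate. The idea of hiding an NP-complete question in an exponentially long sequence of easy steps appears, for flow algorithms, in Disser and Skutella [2].

An instance of a *min-max-sum COP* $\Pi$ has a ground set $G$ of $n$ elements with rational costs $c_e\ge0$, and a finite set $\mathcal S$ of feasible solutions. Each $S\in\mathcal S$ has a family $\mathcal C(S)$ of subsets of $G$, called its *chains*, which includes the empty set. The objective is
$$z(S)=\max_{C\in\mathcal C(S)}\ \sum_{e\in C}c_e .$$
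We assume that $z(S)$ can be evaluated in polynomial time and that all non-negative cost vectors are allowed. The problem has *rank* $k$ if no chain has more than $k$ elements. Rank 1 gives the min-max COPs of [3] with non-negative costs. We write $\mathrm{OPT}(\Pi)$ for the problem of minimizing $z$, and $z^*$ for the minimum. For rational $\varepsilon\ge0$, a solution $S$ is *ε-optimal* if $z(S)\le(1+\varepsilon)z^*$.

**Problem** $\mathrm{SA}\varepsilon(\Pi)$
**Input:** An instance of $\Pi$, an ε-optimal solution $S$, and $e\in G$.
**Output:** The upper and lower tolerances
$$\beta_e=\sup\{\delta\ge0: S\text{ is ε-optimal for every cost of }e\text{ in }[c_e,c_e+\delta]\},$$
$$\alpha_e=\sup\{\delta\in[0,c_e]: S\text{ is ε-optimal for every cost of }e\text{ in }[c_e-\delta,c_e]\}.$$

In rank 1 these are the tolerances of [3], truncated at cost zero.

In Section 2 we extend Theorem 2 of [3] to every fixed rank $k\ge2$, using $O(n^{k-1})$ optimizations, and prove a matching lower bound for every $\varepsilon>0$. For $\varepsilon=0$ the theorem extends without any bound on the rank. Section 3 contains the main result, a scheduling problem that is solved by a greedy rule but whose tolerances are NP-hard for the values of $m$ and $\varepsilon$ listed in the abstract. We know of no earlier polynomially solvable makespan problem for which the tolerance of a single processing time was shown to be NP-hard.

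**2. Sensitivity analysis with a solver.** Fix $S$ and $e$, let $p\ge0$ denote the varying cost of $e$, and put $\theta=1/(1+\varepsilon)$. For $T\in\mathcal S$ let $a_T$ be the value of $T$ at $p=0$. Let $b_T$ be the largest cost at $p=0$ of a chain of $T$ containing $e$, with $b_T=-\infty$ if there is none. The value of $T$ and the optimal value are then
$$z_T(p)=\max\{a_T,\ b_T+p\},\qquad z^*(p)=\min_{T}z_T(p).$$
So $z^*$ is continuous and piecewise linear with slopes 0 and 1. Its breakpoints have the form $a_T-b_{T'}$, and are integers if the costs are. We say that $S$ *fails* at $p$ if $z_S(p)>(1+\varepsilon)z^*(p)$.

LEMMA 1. *Let $\varepsilon>0$. Then $S$ fails at $p\ge0$ if and only if $p$ lies in one of the intervals*
$$I_T=(-\infty,\ \theta a_S-b_T),\qquad T\in\mathcal S,\ a_T<\theta a_S,$$
$$J_T=\Big((1+\varepsilon)a_T-b_S,\ \frac{b_S-(1+\varepsilon)b_T}{\varepsilon}\Big),\qquad T\in\mathcal S,\ \varepsilon a_T+b_T<b_S .$$
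*The same holds for $\varepsilon=0$ if the right end of $J_T$ is read as $+\infty$.*

Proof. The solution $S$ fails exactly when, for some $T$, one of $a_S$ and $b_S+p$ exceeds both $(1+\varepsilon)a_T$ and $(1+\varepsilon)(b_T+p)$. The first alternative gives $I_T$. The second gives $J_T$, and its two inequalities are compatible exactly when $\varepsilon a_T+b_T<b_S$. ∎

Where $z_S$ has slope 1, the function $z_S-(1+\varepsilon)z^*$ has slopes $1$ and $-\varepsilon$. It is monotone there for $\varepsilon=0$, but it can oscillate for every $\varepsilon>0$. Both of our lower bounds exploit this.

A *solver* takes any cost vector and returns an optimal solution together with its chains. When we count calls, the algorithm knows $G$, the costs, the rank, $e$, and $S$ with its chains. It learns about other solutions only from the solver.

THEOREM 2. *Let $\Pi$ be a min-max-sum COP.*

(i) *For $\varepsilon=0$, $\mathrm{SA}\varepsilon(\Pi)$ is polynomially solvable if $\mathrm{OPT}(\Pi)$ is. In fixed rank, $O(\log n)$ solver calls suffice.*

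(ii) *For $\varepsilon>0$ and fixed rank $k\ge2$, $\mathrm{SA}\varepsilon(\Pi)$ can be solved with $O(n^{k-1})$ solver calls and polynomial additional time.*

Proof. The numbers $a_S,b_S$ are obtained by evaluating $z_S$ at zero and at large $p$. One call decides whether $S$ fails at a given $p$.

(i) By Lemma 1, $S$ is optimal on an interval whose ends are $0$, $\infty$, or numbers $a_S-b_T$ or $a_T-b_S$. After scaling the costs to integers, the finite ends are integers not exceeding the sum of all costs, and bisection finds them. In rank $k$ we can instead bisect a list of $O(n^k)$ candidates.

(ii) A finite $b_T$ is a sum of at most $k-1$ costs, and $a_T$ is a sum of at most $k$. We can therefore list a set $E^+$ of $O(n^{k-1})$ points, including $\infty$, that contains all right ends in Lemma 1. Likewise we list a set $E^-$ of $O(n^k)$ points containing all finite left ends. The points of $E^+\cup E^-\cup\{c_e\}$ cut $(0,\infty)$ into open cells, and $S$ fails either throughout a cell or nowhere in it. Failure is an open condition, so the tolerances are determined by the nearest failing cell on each side of $c_e$.

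Test every cell whose right end is in $E^+$. Any failing cell lies in some $I_T$ or $J_T$. It thus begins a run of consecutive failing cells that ends in a tested cell and does not cross $c_e$. Hence the nearest failing cell on the left, if there is one, has been tested. On the right, if no tested cell fails then $\beta_e=\infty$. Otherwise, among the cells from $c_e$ up to the first failing tested cell, the failing ones form a final segment. Bisection finds its beginning with $O(\log n)$ further calls. ∎

The exponent in (ii) cannot be lowered, even if every objective value is the larger of just two sums.

THEOREM 3. *Let $\varepsilon>0$, let $k,q\ge2$ be integers, and let $n=2(k-1)q+2$. Suppose that a randomized algorithm decides whether $\beta_e=\infty$ with probability at least $2/3$, for all instances of rank $k$ on $n$ elements and all solvers. Then it makes at least $q^{k-1}/3$ calls in the worst case. For $\varepsilon<1$ this holds even if $S$ is known to be optimal.*

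Proof. Put $N=q^{k-1}$ and choose a rational $\gamma>\varepsilon N$. If $\varepsilon<1$, take $\gamma=\varepsilon N/(1-\varepsilon)$. The ground set consists of $e$, $g$, and elements $u_{sd},v_{sd}$ for $0\le s\le k-2$ and $0\le d<q$. Their respective costs are
$$0,\qquad \varepsilon(\gamma+N),\qquad \frac{\gamma}{k-1}+dq^s,\qquad \varepsilon(q-1-d)q^s .$$
For $0\le i<N$ with base $q$ digits $i_s$, let $A_i=\{u_{s,i_s}\}_s$ and $B_i=\{v_{s,i_s}\}_s$. Let $T_{ij}$ have the non-empty chains $A_i$ and $B_j\cup\{e\}$, and let $S$ have the single non-empty chain $\{e,g\}$. The instance $\pi$ has the solutions $S$ and all $T_{ij}$ with $i>j$. For $0\le h<N$, the instance $\pi_h$ has $T_{hh}$ in addition.

We have $a_S=b_S=\varepsilon(\gamma+N)$. For $T=T_{ij}$ we have $a_T=\gamma+i$ and $b_T=\varepsilon(N-1-j)$. No interval $I_T$ occurs in Lemma 1, and $J_T$ occurs exactly when $i\le j$. Its left end is then at least $\gamma-\varepsilon N>0$. Thus $S$ is ε-optimal in all these instances, with $\beta_e=\infty$ in $\pi$ and $\beta_e<\infty$ in each $\pi_h$. If $\varepsilon<1$, then $a_S=\gamma$ and $S$ is optimal.

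Take any cost vector, and let $z_0$ be the optimal value of $\pi$ for it. At most one $h$ has $z(T_{hh})<z_0$. Indeed, if $h<l$ both did, then all chains of $T_{lh}$ would cost less than $z_0$, although $T_{lh}$ is feasible in $\pi$.

Let the solver for $\pi_h$ answer as a fixed solver for $\pi$ does, unless $z(T_{hh})<z_0$. For fixed random choices, a run on $\pi$ with at most $Q$ calls is then identical to the run on $\pi_h$ for all but $Q$ values of $h$. Averaging over $h$ and the random choices gives $Q/N\ge2/3-1/3$. ∎

For fixed $k$, padding with unused elements gives the bound $\Omega(n^{k-1})$ for all large $n$. For $q=2$ and growing $k$ the bound is exponential in $n$.

**3. Sensitivity analysis of schedules.** Theorem 3 concerns algorithms that see the problem only through a solver. We now turn to an explicit problem $\Pi_m$.

Jobs $1,\dots,n$ with processing times $c_j\ge0$ are to be processed without preemption on $m$ identical machines. Each job may have predecessors among the jobs of smaller index, and the jobs must start in the order of their indices. A feasible solution assigns a machine to each job. Job $j$ then starts as soon as job $j-1$ has started and both its predecessors and the earlier jobs on its machine are complete. The objective is the makespan. Each starting time is a maximum of earlier starting and completion times, so $\Pi_m$ is a min-max-sum COP whose ground set is the set of jobs.

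After job $j$ has been placed, record for each machine the later of its completion time and the starting time of $j$. The sorted vector $x_1\le\dots\le x_m$ of these numbers is the *state*, as in the queueing recursion of Kiefer and Wolfowitz [9]. The makespan is the final value of $x_m$. The *list rule* (cf. Graham [4]) places the next job on a machine with entry $x_1$. The following observation is standard.

LEMMA 4. *The list rule solves $\mathrm{OPT}(\Pi_m)$.*

Proof. Suppose that the predecessors of job $j$ are complete at time $\rho$, and that $j$ is placed on the machine with entry $x_i$. It starts at $\sigma=\max\{x_i,\rho\}$, and the new state is obtained by sorting
$$(\sigma+c_j,\ \max\{x_2,\sigma\},\dots,\max\{x_m,\sigma\}).$$
This is monotone in $x$ and $\sigma$. By induction, always taking $i=1$ minimizes all states and all completion times simultaneously. ∎

We first show that the list rule can execute simple programs. A *program* acts on real registers $r_1,\dots,r_m$ by a fixed sequence of instructions of four kinds:

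- permute the registers;
- add a rational constant to a register;
- *compare*, that is, replace $(r_1,r_2)$ by $(\min\{r_1,r_2\},\max\{r_1,r_2\})$;
- *copy*, that is, replace $r_1$ by $r_2$.

Using permutations, we can compare or copy any two registers. The input is $(\tau,\dots,\tau,0)$ with $\tau$ in a given interval $[0,R]$. The output $f(\tau)$ is the final value of $r_m$. Let $\Lambda$ be $R$ plus the sum of the absolute values of all constants added. Every register stays in $[-\Lambda,\Lambda]$ and depends continuously on $\tau$.

LEMMA 5. *Given a program and a rational $H\ge2m\Lambda$, one can construct in polynomial time a number $K\ge H$ and a list of jobs, with precedence constraints only among themselves, that has the following property. For all $P\ge0$ and $\tau\in[0,R]$, the list rule started in the state $(P+\tau,\dots,P+\tau,P+R)$ ends with makespan $P+K+f(\tau)$.*

Proof. For $w\in[-H,H]^m$, the *round* $w$ consists of $m$ jobs without predecessors, with processing times $2H+w_1,\dots,2H+w_m$. Suppose that $x_m-x_1\le H$. No job of the round ends before $x_m$, so its $i$th job starts at $x_i$. The new state is obtained by sorting the numbers $x_i+w_i+2H$.

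Say that a state *represents* $r$ if $x_i=t+2i\Lambda+r_i$ for all $i$, where $t$ is $P$ plus $2H$ times the number of rounds so far. These numbers are in non-decreasing order and differ by at most $2m\Lambda\le H$. The round $(2\Lambda,4\Lambda,\dots,2(m-1)\Lambda,2m\Lambda-R)$ turns the initial state into one that represents the input. The instructions are carried out as follows.

To move each $r_i$ to position $\varphi(i)$, use the round with $w_i=2(\varphi(i)-i)\Lambda$. To add a constant to $r_i$, use the round with that constant in position $i$ and zeros elsewhere.

To compare, first use the round $(2\Lambda,0,\dots,0)$. The two smallest entries become $t+4\Lambda+\min\{r_1,r_2\}$ and $t+4\Lambda+\max\{r_1,r_2\}$. Then use the round $(-2\Lambda,0,\dots,0)$.

To copy, first use the round $(0,\dots,0)$, whose second job ends at the new $x_2$. Append a job of processing time zero with that job as its predecessor. The state becomes $(x_2,x_2,x_3,\dots,x_m)$. Then use the round $(-2\Lambda,0,\dots,0)$.

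Each of these rounds starts from a state with $x_m-x_1\le H$. At the end $x_m=t+2m\Lambda+f(\tau)$, so we take $K=t-P+2m\Lambda$. ∎

Call a rational $\varepsilon\in(0,m-1)$ *admissible for $m$* if either $m\ge4$, or $m=3$ and $1+\varepsilon=3\cdot2^q/s$ for integers $q\ge0$ and $s$ with $3\nmid s$. The values admissible for $m=3$ are dense in $(0,2)$ and include $1/2,1/5,1/11,\dots$

We reduce from SUBSET SUM, which is NP-complete [8]. Given positive integers $y_1,\dots,y_\nu$ and $Y$, it asks whether $\sum_{i\in I}y_i=Y$ for some index set $I$. The next lemma constructs a function that dips below the line of slope $\theta$ only if such a set exists.

LEMMA 6. *Fix $m\ge3$ and an admissible $\varepsilon$. From an instance of SUBSET SUM one can construct in polynomial time a number $R$ and a program on $m$ registers such that:*

(i) *$f(0)\ge0$ and $f(R)\ge\theta R$;*

(ii) *$f(\tau)<\theta\tau$ for some $\tau\in[0,R]$ if and only if the instance has a solution.*

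Proof. Let $M=1+Y+\sum_i y_i$ and $D_i=4^{\nu-i}M$ for $0\le i\le\nu$. Then
$$\sum_{j>i}(2D_j+y_j)\le\tfrac23(D_i-M)+M-1\le D_i-1. \tag{1}$$
We choose distinct $h,l\in[0,1]$ with $h+2l=3\theta$. For $m\ge4$, take $(h,l)=(3\theta,0)$ if $\theta<1/3$, and $(h,l)=(1,(3\theta-1)/2)$ otherwise. For $m=3$ we have $3\theta=s/2^q$ with $s=3j+1$ or $s=3j+2$, and we take $j/2^q$ and $(j+1)/2^q$ in the appropriate order. Put $R=2D_0/|h-l|$. The program has two phases.

*First phase.* Its purpose is to achieve, for all $\tau\in[0,R]$,
$$|r_1-h\tau|\le\tfrac1{10},\qquad |r_2-l\tau|\le\tfrac1{10},\qquad r_3=r_2. \tag{2}$$
Let $N$ be the least integer with $(q+3)R2^{-N}\le1/10$, where $q=0$ if $m\ge4$.

Two registers that differ by at most $2R$ can be *averaged* as follows. For $i=1,\dots,N$, compare them, add $R2^{-i}$ to the smaller and subtract it from the larger. Their sum is preserved, and by induction they differ by at most $2R2^{-i}$ after step $i$. So both end within $R2^{-N}$ of their original mean. Every register averaged below is within $1/10$ of $[0,R]$, so the procedure applies.

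Let $m\ge4$. One of $h,l$ was chosen to be 0 or 1. Let $0.\lambda_1\lambda_2\ldots$ be the binary expansion of the other, $\lambda$. Keep $\tau$ and $0$ in two registers, and copy $0$ to a third. For $i=N,\dots,1$, copy $\lambda_i\tau$ to a fourth register and average it with the third. Each step halves the previous error and adds at most $R2^{-N}$. The third register thus ends within $2R2^{-N}$ of $(0.\lambda_1\ldots\lambda_N)\tau$, and within $3R2^{-N}$ of $\lambda\tau$.

Let $m=3$. Initially two registers hold $\tau$ times the ends of $[0,1]$. To pass to either half of the current interval, copy the end that is to be kept to the spare register, and average the other two registers. After $q$ such steps we have $h\tau$ and $l\tau$ with errors at most $qR2^{-N}$.

In both cases a copy and a permutation now give (2).

*Second phase.* Let $\kappa$ be the sign of $h-l$, and let $\Gamma=-\kappa D_0+Y+\sum_{i=1}^\nu(4D_i+y_i)$. Sorting three registers takes three comparisons.

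begin
  $r_1\leftarrow r_1-\kappa D_0$; $\ r_3\leftarrow r_3+Y+D_1+\dots+D_\nu$;
  for $i=1,\dots,\nu$ do (stage $i$)
  begin
    sort so that $r_1\le r_2\le r_3$;
    $r_1\leftarrow r_1+2D_i+y_i$; $\ r_2\leftarrow r_2+D_i$;
  end
  sort so that $r_1\le r_2\le r_3$;
  output $r_3-\Gamma/3-1/6$;
end.

Let $X$ be the largest of the three final numbers minus their mean. It is at least one third of the difference of any two of them. The constants added to the three registers total $\Gamma$, so (2) gives
$$\big|f(\tau)-\theta\tau-(X-\tfrac16)\big|\le\tfrac1{10}. \tag{3}$$
Follow the numbers that start in $r_1,r_2,r_3$ through the sorting, and call them $U,V,W$. In stage $i$ they receive the amounts $2D_i+y_i$, $D_i$ and $0$ in some order. Let $d(\tau)$ be $U-V$ just before stage 1. By (2),
$$\kappa d(0)\le-D_0+\tfrac15,\qquad \kappa d(R)\ge D_0-\tfrac15. \tag{4}$$
By (1), the stages change $U-V$ by at most $D_0-1$. For $\tau\in\{0,R\}$ we therefore have $X\ge4/15=1/6+1/10$, and (3) proves (i).

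Suppose that $f(\tau)<\theta\tau$. Then $X<1/3$ by (3). The final value of $W-V$ is an integer, so it is zero. In stage $i$ the amount given to $V$ minus that given to $W$ is $\delta_iD_i+\xi_iy_i$, where $(\delta_i,\xi_i)$ is one of $\pm(1,0)$, $\pm(1,1)$, $\pm(2,1)$. Hence
$$\sum_{i=1}^\nu(\delta_i-1)D_i=Y-\sum_{i=1}^\nu\xi_iy_i .$$
The left side is divisible by $M$ and the right side has absolute value less than $M$, so both vanish. If some $\delta_i\ne1$, the largest such $i$ has $4\mid\delta_i-1$, which is impossible. So every $\delta_i$ is 1, every $\xi_i$ is 0 or 1, and $\sum_i\xi_iy_i=Y$.

Conversely, let $\sum_{i\in I}y_i=Y$. Consider the plan in which $(U,V,W)$ receive
$$(0,\ 2D_i+y_i,\ D_i)\ \text{ if } i\in I,\qquad (2D_i+y_i,\ D_i,\ 0)\ \text{ if } i\notin I.$$
Under this plan $V$ and $W$ end equal. The number $U$ ends equal to them if $d(\tau)$ takes a certain value, which by (1) has absolute value at most $D_0-1$. By (4) and continuity, some $\tau\in[0,R]$ gives this value.

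We claim that for this $\tau$ the program follows the plan. Under the plan, each number before stage $i$ equals the common final value minus the total that it has yet to receive. The amounts of stage $i$ differ pairwise by at least $D_i$, while by (1) the later amounts given to any one number total between $0$ and $D_i-1$. So the number due to receive $2D_i+y_i$ is strictly the smallest, and the one due to receive $0$ is strictly the largest. The claim follows by induction on $i$. Thus $X=0$, and (3) gives $f(\tau)<\theta\tau$. ∎

THEOREM 7. *Fix $m\ge3$ and an $\varepsilon$ admissible for $m$. Given an instance of $\Pi_m$, an ε-optimal solution $S$ and a job $e$, it is NP-hard to decide whether $\beta_e<\infty$. If $\varepsilon<1$, this holds even for optimal $S$. For ε-optimal $S$ it is also NP-hard to decide whether $\alpha_e<c_e$.*

Proof. Apply Lemma 5 to the program of Lemma 6, with $H=\max\{2m,1/\varepsilon\}\Lambda$. Then $\varepsilon K\ge\Lambda\ge f(0)$. Choose $P,L\ge0$ with
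$$(1-\varepsilon)P+(m-1-\varepsilon)L=\varepsilon K-f(0), \tag{5}$$
taking $L=0$ if $\varepsilon<1$ and $P=0$ otherwise. The instance has the following jobs, in this order:

1. the job $e$, with processing time $p$;
2. a job with processing time $P$;
3. a job with processing time $P+R$;
4. a job with processing time zero, whose predecessors are the first two jobs;
5. the jobs of Lemma 5;
6. $m$ jobs with processing time $L$, each having all jobs of items 1–5 as predecessors.

After four jobs the list rule is in the state $(\sigma,\dots,\sigma,\max\{p,P+R\})$, where $\sigma=\max\{p,P\}$. The last $m$ jobs run in parallel. By Lemmas 4 and 5,
$$z^*(p)=K+L+\begin{cases}P+f(0),&0\le p\le P,\\ P+f(p-P),&P\le p\le P+R,\\ p-R+f(R),&p\ge P+R.\end{cases}$$

For $p=0$ the list rule may put the first two jobs on the same machine. Take such an assignment, and obtain $S$ from it by moving the last $m$ jobs to a single machine. In $S$ every job other than $e$ starts after $e$ is complete, so
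$$z_S(p)=p+P+K+f(0)+mL .$$
If $\varepsilon<1$, then $L=0$ and $S$ is optimal at $p=0$.

Let $g(p)=z_S(p)-(1+\varepsilon)z^*(p)$. By (5),
$$g(P+\tau)=\tau-(1+\varepsilon)f(\tau)\qquad(0\le\tau\le R).$$
Lemma 6(i) gives $g(P)\le0$ and $g(P+R)\le0$. Moreover $g$ has slope 1 on $[0,P]$ and slope $-\varepsilon$ beyond $P+R$. So $S$ does not fail outside $(P,P+R)$. By Lemma 6(ii), it fails somewhere inside this interval exactly when the SUBSET SUM instance has a solution. Taking $c_e=0$ proves the statements about $\beta_e$, and taking $c_e=P+R$ proves the one about $\alpha_e$. ∎

For these $m$ and $\varepsilon$, therefore, $\beta_e$ cannot be approximated within any finite factor in polynomial time unless P = NP. The same instances show that, for $m\ge3$, it is NP-hard to compute the largest relative error of a given schedule when just one processing time varies in an interval.

The last theorem shows how little room there is to strengthen the example.

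THEOREM 8. *For fixed rational $\varepsilon\ge0$, the problem $\mathrm{SA}\varepsilon(\Pi_m)$ is polynomially solvable in each of the following cases:*

(i) *$\varepsilon=0$ or $\varepsilon\ge m-1$;*

(ii) *$\varepsilon\ge1$ and $S$ is optimal;*

(iii) *$m=2$;*

(iv) *$\varepsilon<1$ and there are no precedence constraints.*

Proof. Scale the processing times to integers.

(i) The case $\varepsilon=0$ follows from Theorem 2 and Lemma 4. Every assignment has makespan at most $\sum_jc_j\le mz^*$, so for $\varepsilon\ge m-1$ no solution ever fails.

(ii) For $p\ge c_e$ we have $z_S(p)\le z^*(c_e)+p\le2z^*(p)$, so $\beta_e=\infty$. For $p\le c_e$ we have $b_S+p\le z^*(c_e)-(c_e-p)\le z^*(p)$. Hence only the intervals $I_T$ matter there, and bisection over the integer $b_T$ finds $\alpha_e$.

In (iii) and (iv) we may assume $\varepsilon>0$. The finite ends in Lemma 1 have polynomial size and a common denominator depending only on $\varepsilon$. By bisection it suffices to decide whether $S$ fails somewhere in a given interval $[u,v]$. This happens exactly when $z^*(u)<\theta a_S$, or when the minimum of $\phi(p)=z^*(p)-\theta p$ on $[u,v]$ is less than $\theta b_S$. The slopes of $\phi$ are non-zero, so a minimizer $p^*\notin\{u,v\}$ is a breakpoint of $z^*$, and hence an integer. Assuming that such a $p^*$ exists, we compute a list of candidates that contains a minimizer. Write $x^j(p)$ for the state of the list rule after job $j\ge e$.

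(iii) When $x_1<x_2$, exactly one of the jobs placed so far is unfinished at time $x_1$. Call it $i$, and put $d=x_2-x_1$. Stop the run at the first $j\ge e$ for which $d=0$, or $i$ is a predecessor of $j+1$, or $j=n$. Until then each new job starts at $x_1$, so $x_1+x_2-p$ depends only on $j$. Job $j+1$ changes $(i,d)$ to $(i,d-c_{j+1})$ if $d>c_{j+1}$, and to $(j+1,c_{j+1}-d)$ otherwise.

When the run stops, any remaining jobs start at or after $x_2$, with both machines free at that time. Hence $z^*(p)-x_2^j(p)$ depends only on the stopping index $j$. If the run stops with $d>0$, then it is unchanged for nearby $p$, and $z^*$ is linear there. So $p^*$ belongs to some $Z_j$, the set of integers in $[u,v]$ whose run stops at $j$ with $d=0$. On $Z_j$ the function $z^*(p)-p/2$ is constant. Therefore $\min Z_j$ or $\max Z_j$ also minimizes $\phi$.

To decide whether $Z_j$ is empty, maintain the set of pairs $(i,d)$ reached by unstopped runs from integers in $[u,v]$. Store it as a union of blocks, each consisting of one label $i$ and an interval of integers $d$. Two blocks suffice after job $e$. Removing stopped runs deletes whole blocks or the end point $d=0$. A step splits a block only if it contains $d=c_{j+1}$. The resulting pieces with label $j+1$ all contain $d=0$, so they merge into one block. The number of blocks thus grows by at most one per job, and the test is polynomial. Applied to subintervals, it gives $\min Z_j$ and $\max Z_j$ by bisection.

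(iv) Now $\theta>1/2$, and job $j$ adds $c_j$ to $x_1$ and sorts. This map is monotone, raises the sum of the entries by $c_j$, and does not increase distances in the maximum norm. Fix $j\ge e$. For $p\in(p^*,v]$, the vector $x^j(p)-x^j(p^*)$ is therefore non-negative with sum $p-p^*$, and its largest entry is at least
$$z^*(p)-z^*(p^*)\ge\theta(p-p^*).$$
Only one entry can be this large. By continuity its index $i=i(j)$ does not depend on $p$.

Suppose that, for every $j\ge e$, the entry $x^j_{i(j)}(p^*)$ differs from all other entries of $x^j(p^*)$. By induction on $j$, this entry alone moves with $p$ on both sides of $p^*$, and it keeps its position. Then $p^*$ is not a breakpoint, a contradiction. So $x^j_i(p^*)=x^j_{i'}(p^*)$ for some $j$, $i=i(j)$ and $i'\ne i$. The function $\psi=x^j_i-x^j_{i'}$ satisfies
$$(2\theta-1)(p-p^*)\le\psi(p)\le p-p^*\qquad(p^*\le p\le v).$$
The iteration $p\leftarrow p-\psi(p)$, started at $v$, stays in $[p^*,v]$. Each step multiplies the distance to $p^*$ by at most $2-2\theta<1$. After $O(\log(v+2))$ steps the nearest integer is $p^*$. We run this many steps for every triple $(j,i,i')$, discarding runs and results that leave $[u,v]$. The resulting list contains $p^*$. ∎

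Theorems 2 and 3 show that the constant number of optimizations used in [3] becomes $\Theta(n^{k-1})$ for fixed rank $k\ge2$ and $\varepsilon>0$. Theorem 7 shows that, unless P = NP, the passage from easy optimization to easy tolerances fails in unbounded rank, already for an elementary scheduling problem. Since optimization and exact tolerances are both easy for that problem, the hardness is caused by the relative error that the solution is allowed.

For every $m\ge4$, Theorems 7 and 8 classify all fixed rational values of $\varepsilon$, and three is the least number of machines for which hardness occurs, unless P = NP. The hardness is necessarily of the weak kind, because evaluating $z^*$ at every possible integer breakpoint gives a pseudo-polynomial algorithm. Two cases are not settled here: three machines with a non-admissible $\varepsilon\in(0,2)$, and non-optimal schedules without precedence constraints when $1\le\varepsilon<m-1$.
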